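# HOW MUCH NONLINEARITY CAN CORRELATION PURSUIT TOLERATE? SHARP LIMITS FOR VARIABLE SELECTION IN INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation pursuit (COP) leaves the link function of an index model unrestricted, but it relies on a linearity condition on the predictors. We determine, including the constants, how far that condition can be relaxed. The setting has $K$ indices, fixed slices, sub-Gaussian predictors with a well-conditioned covariance matrix, a coverage condition, and a smallest coefficient that tends slowly to zero. Let $\rho$ be the departure from linearity divided by the standardized smallest coefficient. A two-stage form of COP selects exactly the true predictors when $\rho<1/2$, and no procedure does so uniformly when $\rho>1/2$. Its first stage misses no true predictor when $\rho<1$ and at most $\lfloor K\rho^2\rfloor$ when $\rho>1$. Unless $K\rho^2$ is an integer, no procedure retaining a vanishing fraction of the predictors can guarantee fewer misses. For one index and two slices, the barrier persists in examples with a known link, where exhaustive search succeeds. It then applies to stepwise rules, to statistical query algorithms and, if sparse continuous learning with errors is hard, to all polynomial-time algorithms.

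**Keywords:** variable selection; linearity condition; minimax lower bound; sliced inverse regression; stepwise regression

## 1. Introduction

Inverse regression makes it possible to select predictors without modelling their effect on the response. Let $Y$ be a response and $X\in\mathbb R^p$ a predictor vector with covariance matrix $\Sigma$. Suppose that

$$Y\perp X\mid U,\qquad U=\eta'(X-EX),\qquad \mathrm{Cov}(U)=I_K, \tag{1}$$

where the columns of $\eta$ span the central subspace. The set $\mathcal T$ of true predictors indexes the nonzero rows $\eta^j$ of $\eta$. Sliced inverse regression (SIR; Li 1991) estimates this subspace under the *linearity condition* that $E(X\mid U)$ is linear in $U$.

Zhong, Zhang, Zhu and Liu (2012), henceforth ZZZL, built the stepwise COP procedure on SIR. They proved its selection consistency for normal predictors when $\|\eta^j\|^2\gtrsim n^{-\xi_0}$ on $\mathcal T$. They single out linearity as their main assumption, appeal to Hall and Li (1993) for mild violations, and suggest the re-weighting of Cook and Nachtsheim (1994) for severe ones. This leaves two questions. How large a violation is mild? Can some other procedure tolerate more?

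Jiang and Liu (2014) and Yu et al. (2016) extended the stepwise approach to other statistics. Neykov et al. (2016) and Lin et al. (2021) obtained optimal sample sizes and rates for normal predictors. Li and Dong (2009), Ma and Zhu (2012) and Babichev and Bach (2018) avoid linearity by estimating conditional moments or scores, which requires other regularity conditions. The closest result is the bound of Duan and Li (1991) on the bias of single-index slicing regression when linearity fails. It concerns one estimator and does not say whether the bias is avoidable.

We show that the critical violation has order $n^{-\xi_0/2}$. We find the exact constants for selection and for screening, and the exact number of predictors lost beyond the screening threshold. A two-stage COP attains these limits without knowing the size of the violation.

Our examples hide the response in the fine structure of the predictors, as Shah and Peters (2020) did for conditional independence testing. Their computational version draws on the hidden-direction constructions of Diakonikolas et al. (2017) and Bubeck et al. (2019). The new point is that the hiding can be done within an exact index model, with a strong inverse regression signal, at the smallest possible cost in nonlinearity. In computational lower bounds for normal predictors, such as Chen et al. (2026), the difficulty comes instead from the absence of a low-order signal.

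Section 2 defines the model class and the procedure. Section 3 gives the minimax results, Section 4 the computational ones, and Section 5 their limitations. All proofs are in the Appendix.

## 2. Correlation Pursuit under Approximate Linearity

### 2.1. The model class

Fix $K\ge1$ and divide the real line into $H\ge K+1$ nondegenerate intervals, the slices. Let $\tilde Y$ be the slice containing $Y$. Fix $\omega\in(0,1)$, $\tau>1$, and a constant $C_0$ that is sufficiently large in terms of $K,H,\omega,\tau$. Let $\mathcal P(b,\epsilon)$ consist of the laws satisfying (1) and the following conditions.

**Condition A (Design).** $I\preceq\Sigma\preceq\tau I$, and $E\exp[\{v'(X-EX)\}^2/C_0]\le2$ for all unit vectors $v$. Each slice has probability at least $1/C_0$. The eigenvalues of $\Sigma^{-1}\mathrm{Cov}\{E(X\mid\tilde Y)\}$ are at most $1-1/C_0$.

**Condition B (Coverage).** $M=\mathrm{Cov}\{E(U\mid\tilde Y)\}\succeq\omega I_K$.

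**Condition C (Signal).** $\|\eta^j\|\ge b$ for every $j\in\mathcal T$.

**Condition D (Approximate Linearity).** $\mathrm{Var}\{E(W\mid U)\}\le\epsilon^2\,\mathrm{Var}(W)$ for every linear function $W$ of $X$ that is uncorrelated with $U$.

Conditions B and C correspond to Conditions 6 and 8 of ZZZL. Condition D with $\epsilon=0$ is the linearity condition. Define the standardized signal and the relative violation by

$$\mu=b\sqrt{\frac{\omega}{1-\omega}},\qquad \rho=\frac{\epsilon}{\mu}.$$

Throughout, there are $n$ independent observations, $p>K$, and as $n\to\infty$,

$$b\to0,\qquad\epsilon\to0,\qquad\log p=o(nb^4). \tag{2}$$

When $b^2\asymp n^{-\xi_0}$ with $\xi_0>0$, this includes all dimensions allowed by Condition 9 of ZZZL.

### 2.2. The procedure

Let $\hat\lambda_1^{\mathcal A}\ge\hat\lambda_2^{\mathcal A}\ge\cdots$ be the sample SIR eigenvalues for the predictors in $\mathcal A$, padded with zeros. Sample covariances use the divisor $n$. We use the COP statistic with working dimension $H-1$:

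$$\mathrm{COP}(t\mid\mathcal A)=n\sum_{i=1}^{H-1}\frac{\hat\lambda_i^{\mathcal A+t}-\hat\lambda_i^{\mathcal A}}{1-\hat\lambda_i^{\mathcal A+t}}.$$

An addition step enters the maximizer of this statistic if its value exceeds $c_e$. A deletion step removes the minimizer of $\mathrm{COP}(t\mid\mathcal A-t)$ if its value is below $c_d$. We study the two-stage scheme suggested in the discussion of ZZZL.

1. Start from any set of at most $H$ predictors. Perform only addition steps, with $c_e=n\kappa^2b^2$ for a small constant $\kappa>0$. Call the result $\hat{\mathcal A}_1$.
2. Start from $\hat{\mathcal A}_1$. Alternate additions and deletions, with $c_d=n\mu^2/4$ and any $c_e>c_d$. Call the result $\hat{\mathcal A}_2$.

Let $r(t\mid\mathcal A)$ be the largest partial correlation between $X_t$ and a function of $\tilde Y$, after linear regression on $X_{\mathcal A}$. The statistic is approximately $n$ times the square of its sample version; see (4) below.

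**Proposition 2.1.** *For every law in $\mathcal P(b,\epsilon)$:*

*(i) If $\mathcal T\subseteq\mathcal A$ and $t\notin\mathcal A$, then $r(t\mid\mathcal A)\le\epsilon$.*

*(ii) If $\mathcal T\setminus\mathcal A=\{t\}$, then $r=r(t\mid\mathcal A)$ satisfies $r/\sqrt{1-r^2}\ge\mu-\epsilon$.*

*(iii) If $\mathcal A$ omits exactly $j\ge1$ true predictors, and $r(t\mid\mathcal A)\le r_0$ for each of them, then*

$$\sqrt{j/\min(j,K)}\le\rho+(r_0/b)\sqrt{j\tau/\omega}.$$

## 3. Theoretical Properties

### 3.1. What COP achieves

From now on, $\delta\in(0,1/2)$ is fixed and arbitrary.

**Theorem 3.1.** *Assume (2). For every sufficiently small $\kappa$, depending only on $\delta,K,\tau,\omega$, there is a constant $C$ such that the following hold with probability tending to one, uniformly over $\mathcal P(b,\epsilon)$.*

*(a) $|\hat{\mathcal A}_1|\le Cb^{-2}$ and $|\mathcal T\setminus\hat{\mathcal A}_1|\le(1+\delta)K\rho^2$.*

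*(b) If $\rho\le1-\delta$, then $\mathcal T\subseteq\hat{\mathcal A}_1$.*

*(c) If $\rho\le1/2-\delta$, then $\hat{\mathcal A}_2=\mathcal T$.*

### 3.2. Lower bounds for all procedures

Our main result is that none of the three quantities $1/2$, $1$ and $K\rho^2$ can be improved.

**Theorem 3.2.** *Assume (2), and let $\hat{\mathcal A}$ be any selection procedure, possibly randomized.*

*(a) If $\rho\ge1/2+\delta$, then*

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P(b,\epsilon)}P(\hat{\mathcal A}=\mathcal T)\le1/2.$$

*(b) If $k$ and $m$ are positive integers with $K\le k\le(1-\delta)K\rho^2$ and $km=o(p)$, then*

$$\inf_{P\in\mathcal P(b,\epsilon)}P\big(|\hat{\mathcal A}|\le m,\ |\mathcal T\setminus\hat{\mathcal A}|<k\big)\to0.$$

Suppose that $\rho$ is fixed and $pb^2\to\infty$, so that $\hat{\mathcal A}_1$ has size $o(p)$. The two theorems give the following picture, and COP attains every entry.

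| Relative violation | Uniformly consistent selection | Minimax number missed by a list of size $o(p)$ |
|---|---|---|
| $\rho<1/2$ | possible | $0$ |
| $1/2<\rho<1$ | impossible | $0$ |
| $\rho>1$, $K\rho^2$ not an integer | impossible | $\lfloor K\rho^2\rfloor$ |

In particular, neither re-weighting nor a semiparametric correction can improve these guarantees without further assumptions.

The proof starts from a model that satisfies the linearity condition exactly. We choose a nearby index $V$ and condition on the event that $Y$ equals a rapidly oscillating function of $V$. This makes $V$ the true index. The law of $X$ given $(V,Y)$ does not change, so the resulting violation of linearity can be computed.

### 3.3. Nearly normal predictors

Almost the same bounds hold when the whole law of $X$ is close to normal. Let $v_H$ be the variance of the conditional mean of a standard normal variable given its cell among $H$ equiprobable intervals. Then $v_H\to1$ as $H\to\infty$.

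**Theorem 3.3.** *Let $K=1$ and $v_H>\omega$. Theorem 3.2 holds with $\rho$ replaced by $\rho\sqrt{(v_H-\omega)/(1-\omega)}$, even when the infima are restricted to laws under which $X$ has $\chi^2$-divergence at most $\epsilon^2$ from a spherical normal distribution.*

Thus the normality assumed by ZZZL cannot be weakened to a total variation distance of larger order than $n^{-\xi_0/2}$, whatever procedure is used.

## 4. Computational Issues

The links used in Section 3 are unknown and very irregular. We now give examples with an explicit, known link, for which the same barrier is computational.

Let $K=1$, $H=2$ and $2\le k\le(1-\delta)\rho^2$, and label the slices $\pm1$. Take constants $\lambda>\omega$ and $\zeta>1$, sufficiently close to $\omega$ and $1$. Under $P_0$, let $Y$ be uniform on $\{\pm1\}$, let $X_1\mid Y\sim N(\sqrt\lambda\,Y,1-\lambda)$, and let the other coordinates be independent standard normal noise. For $v\in\{0,\pm1\}^p$ with support $S\subseteq\{2,\dots,p\}$ of size $k$, put

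$$V=cX_1+\zeta^2b\,v'X,\qquad c=\sqrt{1-k\zeta^4b^2},\qquad\Lambda=\nu/(\zeta^2b),$$

where $\nu\ge\log n$. Let $e$ be independent noise with any given law on $(-1/12,1/12)$. Define $P_v$ by conditioning $P_0$ on

$$Y\cos\{2\pi(\Lambda V+e)\}>1/2.$$

We observe $(\zeta X,Y)$. Under $P_v$ we have $Y=\mathrm{sign}\cos(2\pi\Lambda V)$, and only $v$ is unknown.

A *stepwise rule with look-ahead $d$* starts from the empty set. At each step it scores every block of at most $d$ predictors, including the empty block, and enters the highest-scoring block. Ties are broken in a fixed order. A score may be any function of the block, its columns, the responses, and the previously entered blocks and their columns. This covers thresholds, deletions, data-independent starts and re-weighting based on those columns. COP has look-ahead one.

A *statistical query algorithm* (Kearns 1998) adaptively requests expectations of functions with values in $[-1,1]$. The answers have adversarial errors of at most a tolerance $\alpha$.

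In *sparse continuous learning with errors* (CLWE), one observes independent pairs $(Z,z)$ with $Z\sim N(0,I_{p_1})$. The task is to distinguish two cases. In the first, $z$ is uniform on $[0,1)$ and independent of $Z$. In the second, $z=\nu u'Z+e \bmod 1$ for a single, uniformly drawn $u\in\{0,\pm1\}^{p_1}$ with $k$ nonzero entries. Bruna et al. (2021) introduced CLWE. Gupte et al. (2022) related sparse instances with small normal noise to ordinary learning with errors. Normal noise with standard deviation $o(1/\sqrt{\log n})$ can be truncated to our range at a total variation cost of $o(1)$ for $O(n)$ pairs.

**Theorem 4.1.** *Assume (2), the setting of this section, and $k^3m=o(p)$ for a positive integer $m$. For large $n$, the law of $(\zeta X,Y)$ under $P_v$ belongs to $\mathcal P(b,\epsilon)$, with $\mathcal T=\{1\}\cup S$. Exhaustive search recovers $S$ with probability tending to one. If $v$ is drawn uniformly, then:*

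*(a) A stepwise rule with look-ahead less than $k$ enters no member of $S$ in its first $m$ steps, with probability tending to one.*

*(b) Suppose a statistical query algorithm has tolerance $\alpha\ge n^{-O(1)}$, makes $o\{\alpha^2\binom{p-1}{k}\}$ queries, and returns at most $m$ predictors. For some valid answers, it returns no member of $S$, with probability tending to one.*

*(c) Suppose a procedure returns at most $m$ predictors and includes a member of $S$ with probability $\pi_n$. For any $p_1\ge k$ with $p_1m=o(p)$, one call to it and $O(np)$ further real arithmetic and sampling operations distinguish the two CLWE cases from $4n$ pairs, with advantage at least $\pi_n-o(1)$.*

When $\rho\to\infty$, we may take $k\sim(1-\delta)\rho^2$, while COP misses at most $(1+\delta)\rho^2$ predictors. For example, $b=n^{-0.05}$, $\rho=n^{0.02}$, $p\asymp n^{0.3}$ and $m\asymp b^{-2}$ satisfy all our requirements, as well as Condition 9 of ZZZL.

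## 5. Discussion

Whether a violation of linearity is mild depends on its size relative to the weakest coefficient. Over the class considered here, the errors that it causes in two-stage COP are unavoidable.

The upper bound uses all $H-1$ eigenvalues and thresholds that depend on $b$ and the constants of the class. We do not claim it for cross-validated thresholds. The boundary values of $\rho$ are left open, as is the exact constant for nearly normal predictors at a fixed $H$. The designs in Section 4 are not the nearly normal ones of Theorem 3.3. Finally, all our examples oscillate on a scale finer than $b$, so they leave room for methods that assume a monotone or slowly varying link.

## Appendix

For a random variable, $\|\cdot\|$ denotes the $L^2$ norm. For a matrix it denotes the operator norm.

### A.1 Proof of Proposition 2.1

Center $X$. Let $T$ be a centered function of $\tilde Y$, and let $R$ be its residual after linear regression on $U$. For every linear function $Z$ of $X$,

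$$|E(ZR)|\le\epsilon\|Z\|\|R\|. \tag{3}$$

To see this, let $W$ be the residual of $Z$ on $U$. Since $R$ is a function of $(U,Y)$, model (1) gives $E(ZR)=E(WR)=E\{E(W\mid U)R\}$. Condition D and the Cauchy–Schwarz inequality yield (3). This is the type of argument behind the bias bound of Duan and Li (1991).

(i) Since $\mathcal T\subseteq\mathcal A$, the variables $T$ and $R$ have the same residual on $X_{\mathcal A}$, and also on $X_{\mathcal A+t}$. The first residual has squared norm at most $\|R\|^2$. By (3), the second has squared norm at least $(1-\epsilon^2)\|R\|^2$. The squared partial correlation of $T$ and $X_t$ is therefore at most $\epsilon^2$.

For the other parts, take a unit vector $a\in\mathbb R^K$ and put

$$T_a=a'M^{-1}E(U\mid\tilde Y),\qquad R_a=T_a-a'U.$$

Then $E(UT_a)=a$ and $\|T_a\|^2=a'M^{-1}a\le1/\omega$. Hence $R_a$ is the residual of $T_a$ on $U$, and $\|R_a\|\le\sqrt{1/\omega-1}=b/\mu$. Let $\tilde X_t$ be the residual of $X_t$ on $X_{\mathcal A}$. Condition A gives $1\le\|\tilde X_t\|^2\le\tau$ for $t\notin\mathcal A$.

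(ii) Take $a=\eta^t/\|\eta^t\|$ and $Z=\tilde X_t/\|\tilde X_t\|$. By (3),

$$E(ZT_a)=\|\eta^t\|\|\tilde X_t\|+E(ZR_a)\ge b-\epsilon b/\mu.$$

The residual of $T_a$ on $X_{\mathcal A+t}$ has norm at most $\|R_a\|\le b/\mu$. The ratio of $|E(ZT_a)|$ to that norm is a lower bound for $r/\sqrt{1-r^2}$, which proves (ii).

(iii) Put $J=\mathcal T\setminus\mathcal A$. The residual of $a'U$ on $X_{\mathcal A}$ is $Z=\sum_{t\in J}(\eta a)_t\tilde X_t$. Since $\Sigma\succeq I$, we have $\|\eta_Ja\|\le\|Z\|$. Also $|E(\tilde X_tT_a)|\le r_0\sqrt{\tau/\omega}$ for $t\in J$. Using (3),

$$\|Z\|^2-\rho b\|Z\|\le E(ZT_a)\le\|Z\|\,r_0\sqrt{j\tau/\omega}.$$

As $a$ was arbitrary, $\|\eta_J\|\le\rho b+r_0\sqrt{j\tau/\omega}$. The claim follows from $jb^2\le\|\eta_J\|_F^2\le\min(j,K)\|\eta_J\|^2$. ∎

### A.2 Proof of Theorem 3.1

Put $D_{\mathcal A}=\prod_{i<H}(1-\hat\lambda_i^{\mathcal A})$. This is Wilks' ratio of the within-slice and total covariance determinants; compare Jiang and Liu (2014). Taking Schur complements gives $D_{\mathcal A+t}/D_{\mathcal A}=1-\hat r^2$, where $\hat r$ is the sample version of $r(t\mid\mathcal A)$.

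The summands $q_i$ of $\mathrm{COP}(t\mid\mathcal A)/n$ are nonnegative by eigenvalue interlacing, and $\prod_i(1+q_i)=1/(1-\hat r^2)$. Since $\sum_i\log(1+q_i)\le\sum_iq_i\le\prod_i(1+q_i)-1$,

$$\hat r^2\le\mathrm{COP}(t\mid\mathcal A)/n\le\hat r^2/(1-\hat r^2). \tag{4}$$

Set

$$m=H+\left\lceil\frac{(H-1)\log(2C_0)}{\log(1+\kappa^2b^2)}\right\rceil=O(b^{-2}).$$

For $|\mathcal A|\le m+1$, append $H-1$ slice indicators to $X_{\mathcal A}$. By Condition A, the resulting vector is uniformly sub-Gaussian, with covariance eigenvalues bounded away from zero and infinity.

The sample covariance of such a vector in dimension $d$ has operator norm error $O\{\sqrt{(d+u)/n}\}$ with probability $1-O(e^{-u})$, provided $d+u\le n$ (Vershynin 2018, Section 4.7). A union bound and (2) show that, with probability tending to one, all these errors are $O\{\sqrt{m\log p/n}\}=o(b)$. Schur complements, and hence partial correlations, are Lipschitz in operator norm on matrices with such spectra. On this event, therefore,

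$$\max_{|\mathcal A|\le m,\ t\notin\mathcal A}|\hat r(t\mid\mathcal A)-r(t\mid\mathcal A)|=o(b),\qquad\max_{|\mathcal A|\le m+1}\hat\lambda_1^{\mathcal A}\le1-\frac1{2C_0}. \tag{5}$$

(a) By (4), each first-stage addition divides $D_{\mathcal A}$ by more than $1+\kappa^2b^2$. By (5), $D_{\mathcal A}\ge(2C_0)^{-(H-1)}$ up to size $m+1$. Hence $|\hat{\mathcal A}_1|\le m$.

At termination, (4) and (5) give $r(t\mid\hat{\mathcal A}_1)\le2\kappa b$ for all remaining $t$. Put $\kappa'=2\kappa\sqrt{\tau/\omega}$. If $j\ge1$ true predictors are omitted, Proposition 2.1(iii) gives

$$\max\{1,\sqrt{j/K}\}\le\rho+\kappa'\sqrt j. \tag{6}$$

Thus $j\le K\rho^2/(1-\kappa'\sqrt K)^2\le(1+\delta)K\rho^2$ for small $\kappa$.

(b) If $\rho\le1-\delta$ and $j\ge1$, then $j\le2K$. Now (6) gives $\delta\le\kappa'\sqrt{2K}$, which is false for small $\kappa$.

(c) Let $\mathcal T\subseteq\mathcal A\subseteq\hat{\mathcal A}_1$. We have $\epsilon\le(1/2-\delta)\mu$ and $\mu\to0$. Proposition 2.1(i), (4) and (5) place the addition or deletion statistic of every irrelevant predictor below $n\mu^2/4$. Part (ii) places the deletion statistic of every true predictor above it. So the second stage adds nothing, removes the irrelevant predictors one at a time, and stops at $\mathcal T$. ∎

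### A.3 Proof of Theorem 3.2

Choose constants $\lambda\in(\omega,(1+\omega)/2)$ and $\zeta\in(1,\sqrt\tau)$ such that

$$q=\zeta^2\sqrt{\frac{\lambda(1-\omega)}{\omega(1-\lambda)}}<1+\delta/2.$$

The observed predictor vector will be $\zeta X$.

**The reference model.** Let $Y$ be uniform on $H$ points, one in each slice, labelled $0,\dots,H-1$. Since $H>K$, there is a function $f(Y)\in\mathbb R^K$ with mean zero and covariance $I_K$. For a $p\times K$ matrix $\Theta$ with orthonormal columns, define $P_0$ by

$$X=\sqrt\lambda\,\Theta f(Y)+(I-\lambda\Theta\Theta')^{1/2}N, \tag{7}$$

where $N\sim N(0,I_p)$ is independent of $Y$. Then $\mathrm{Cov}(X)=I$.

Let $B$ also be $p\times K$ with orthonormal columns, and put $s=\|(I-BB')\Theta\|$. Call $B$ *admissible* if its nonzero rows have norm at least $\zeta^2b$ and

$$\limsup_{n\to\infty}\ \epsilon^{-1}s\sqrt{\lambda/(1-\lambda)}<1. \tag{8}$$

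In particular, $s\to0$.

Put $V=B'X$. The residual of $f(Y)$ on $V$ has covariance $I-\lambda\Theta'BB'\Theta\succeq(1-\lambda)I$. Its covariance with $X$ is $\sqrt\lambda(I-BB')\Theta$. Let $R$ be this residual, standardized to have identity covariance. Regressing $X$ on $(V,R)$ gives

$$X=BV+GR+N_1,\qquad\|G\|\le s\sqrt{\lambda/(1-\lambda)}. \tag{9}$$

The vector $N_1$ is linear in $(f(Y),N)$ and uncorrelated with $f(Y)$, so it is a linear function of $N$ alone. It is also uncorrelated with $V$. Hence it is normal and independent of $(V,Y)$.

**Lemma A.1.** *Let $B$ be admissible, and let $P$ have density $\ell(V,Y)\le2H$ with respect to $P_0$. Suppose that $Y$ is a function of $V$ under $P$. Suppose also that the slice probabilities and the first two within-slice moments of $V$ differ by $o(1)$ under $P$ and $P_0$. Then, for large $n$, the law of $(\zeta X,Y)$ under $P$ satisfies Conditions A–D with $\eta=\zeta^{-1}B\,\mathrm{Cov}_P(V)^{-1/2}$.*

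*Proof.* Only the law of $(V,Y)$ changes in (9). Thus $\mathrm{Cov}_P(V,R)=I+o(1)$ and $\mathrm{Cov}_P(X)=I+o(1)$ in operator norm. The slice probabilities tend to $1/H$, and the largest SIR eigenvalue tends to $\lambda$. The bound on $\ell$ preserves sub-Gaussianity, up to a constant. This gives Condition A.

Next, $M=\lambda B'\Theta\Theta'B+o(1)\to\lambda I$, and the nonzero rows of $\eta$ have norm at least $\{1-o(1)\}\zeta b$. This gives Conditions B and C.

Finally, let $W=w'(X-E_PX)$ have variance one and be uncorrelated with $V$. Then $\|w\|=1+o(1)$. Under $P$, the vector $R$ is a function of $V$, so

$$E_P(W\mid V)=w'B(V-E_PV)+w'G(R-E_PR).$$

The left side is uncorrelated with $V$. It therefore equals the residual of $w'GR$ on $(1,V)$, and its norm is at most $\{1+o(1)\}\|G\|$. By (8) and (9), Condition D holds. ∎

**Hiding the index.** Write $\langle z\rangle$ for the fractional part of $z$, and define

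$$\varphi(u)=u_1+\sum_{i=2}^Ku_i^2,\qquad\psi_y(z)=H\,\mathbf 1\{\lfloor H\langle z\rangle\rfloor=y\}.$$

Each $\psi_y$ has period one and mean one. Let $P_\Lambda$ have density $\psi_Y\{\Lambda\varphi(V)\}/z_\Lambda$ with respect to $P_0$, where $z_\Lambda$ is the normalizing constant.

Under $P_\Lambda$, we have $Y=\lfloor H\langle\Lambda\varphi(V)\rangle\rfloor$, and $X$ has a positive density. Because $Y$ is a function of $X$, it must be constant almost everywhere on almost every line orthogonal to a dimension reduction subspace. On any line not orthogonal to the columns of $B$, it takes every value on a set of positive length. Hence $B$ spans the central subspace.

Under $P_0$, the variable $\varphi(V)$ has a density given $Y$. Fix $n$ and let $\Lambda\to\infty$. The Riemann–Lebesgue lemma for bounded periodic functions gives $E_0[F\,\psi_Y\{\Lambda\varphi(V)\}]\to E_0F$ for every integrable $F(V,Y)$. So $z_\Lambda\to1$, and the moments in Lemma A.1 converge.

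For $P_0^n$-almost every sample, the numbers $\varphi(V_1),\dots,\varphi(V_n)$ are rationally independent. The Kronecker–Weyl equidistribution theorem then gives

$$\frac1L\int_L^{2L}\prod_{i=1}^n\psi_{Y_i}\{\Lambda\varphi(V_i)\}\,d\Lambda\to1\qquad(L\to\infty).$$

By bounded convergence, the mixture $L^{-1}\int_L^{2L}P_\Lambda^n\,d\Lambda$ tends to $P_0^n$ in total variation. Taking $L=L_n$ large enough proves the following statement.

(∗) *For each admissible $B$ and large $n$, there is a prior on $\mathcal P(b,\epsilon)$ under which $\mathcal T$ is the row support of $B$, and the law of the sample is within $1/n$ in total variation of its law under $P_0$.*

**Part (a).** Choose $\vartheta\to0$ with $\sin2\vartheta=\zeta^2b$. Let $\mathbf e_j$ be the coordinate vectors, and let $B(\theta)$ have columns

$$\mathbf e_1\cos\theta+\mathbf e_{K+1}\sin\theta,\quad\mathbf e_2,\ \dots,\ \mathbf e_K.$$

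Take $\Theta=B(\vartheta)$. For both $B(0)$ and $B(2\vartheta)$ we have $s=\sin\vartheta$, so $s\sqrt{\lambda/(1-\lambda)}\sim q\mu/2$. Since $\epsilon\ge(1/2+\delta)\mu$, both matrices are admissible. Their row supports differ, while by (∗) the two sample laws are within $2/n$. The two average probabilities of correct selection thus sum to at most $1+2/n$.

**Part (b).** Since $k\ge K$, the Schur–Horn theorem gives a rank-$K$ orthogonal projection on $\mathbb R^k$ with constant diagonal. Equivalently, there is a $k\times K$ matrix $F$ with unit rows and $F'F=(k/K)I$.

Take $\Theta=(\mathbf e_1,\dots,\mathbf e_K)$ and $s^2=\zeta^4b^2k/K$. For a $k$-subset $S$ of $\{K+1,\dots,p\}$, let $B_S$ have top block $\sqrt{1-s^2}\,I_K$, rows $\zeta^2bF$ on $S$, and zeros elsewhere. Its columns are orthonormal, and $\|(I-B_SB_S')\Theta\|=s$. Moreover,

$$s\sqrt{\lambda/(1-\lambda)}=q\mu\sqrt{k/K}\le q\sqrt{1-\delta}\,\epsilon\le(1-\delta^2/4)\epsilon.$$

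So $B_S$ is admissible. Draw $S$ uniformly, and then draw a law from the prior in (∗). Missing fewer than $k$ true predictors requires $\hat{\mathcal A}\cap S\ne\emptyset$. Since $P_0$ does not depend on $S$, the probability that this occurs with $|\hat{\mathcal A}|\le m$ is at most $km/(p-K)+1/n\to0$. ∎

### A.4 Proof of Theorem 3.3

Use (7) with $f(Y)=Y\sim N(0,1)$, so that $P_0$ is a normal linear model. After a fixed monotone transformation of the response, we may take the slices to be equiprobable under $P_0$. Choose $\lambda$ slightly above $\omega/v_H$ and $\zeta$ slightly above one. The calculations in parts (a) and (b) above, with $\omega/v_H$ in place of $\omega$, show that the same matrices are admissible. It remains to prove (∗) for the restricted class.

In (9), the variables $V,R,N_1$ are now independent. With $c=B'\Theta$,

$$Y=\sqrt\lambda\,cV+\sqrt{1-\lambda c^2}\,R,\qquad g^2:=\|G\|^2=\frac{\lambda s^2}{1-\lambda c^2}.$$

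As the prior, draw independent standard normal variables $\xi_j$, $j\in\mathbb Z$. Replace $R$ by $\xi_{\lfloor V/h\rfloor}$ in the formulas for both $X$ and $Y$. Given the $\xi_j$, the response is a nonconstant function of $V$, and $X$ has a positive density. So $B$ spans the central subspace.

When $V_1,\dots,V_n$ fall in different cells of width $h$, their values of $\xi$ are independent standard normals. The sample law, averaged over the prior, is therefore within $n^2h$ of $P_0^n$.

Let $F(V,R)$ be square integrable under $P_0$, and let $\phi$ be the standard normal density. The integral $\int F(u,\xi_{\lfloor u/h\rfloor})\phi(u)\,du$ has prior mean $E_0F$. By independence and the Cauchy–Schwarz inequality on each cell, its prior variance is at most $hE_0F^2$.

As $h\to0$, the slice probabilities, the first two within-slice moments of $(V,R)$, and $E\exp(R^2/8)$ therefore converge in prior probability to their values under $P_0$. The last of these gives sub-Gaussianity. The rest of the proof of Lemma A.1 applies, now with $M\to\lambda v_H>\omega$.

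Given $V$, the coordinate of $X$ along $G$ is $N(g\xi_{\lfloor V/h\rfloor},1-g^2)$. The remaining coordinates orthogonal to $B$ are independent standard normals. Hence the $\chi^2$-divergence of $X$ from $N(0,I)$ is

$$\frac1{\sqrt{1-g^4}}\int\exp\Big(\frac{g^2\xi_{\lfloor u/h\rfloor}^2}{1+g^2}\Big)\phi(u)\,du-1.$$

As $h\to0$, this converges in prior probability to $g^2/(1-g^2)=\lambda s^2/(1-\lambda)$, which is less than $\epsilon^2$ by (8). Taking $h=h_n$ small enough, and conditioning the prior on the required inequalities, proves (∗). ∎

### A.5 Proof of Theorem 4.1

Choose $\lambda,\zeta$ as in A.3. Then $P_0$ is (7) with $\Theta=\mathbf e_1$, and $B=c\,\mathbf e_1+\zeta^2bv$ is admissible as in part (b) there. Put

$$\psi_y(z)=3\Pr[y\cos\{2\pi(z+e)\}>1/2].$$

This function has period one, mean one and values in $[0,3]$. The density $\ell_v=dP_v/dP_0$ is proportional to $\psi_Y(\Lambda V)$, where $\Lambda V=\Lambda cX_1+\nu v'X$.

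A nonnegative function $\psi$ with period one and mean one has Fourier coefficients of modulus at most one. For a standard normal $N$, it follows that

$$\sup_z|E\psi(z+\nu N)-1|\le2\sum_{l\ge1}\exp(-2\pi^2l^2\nu^2)=:\gamma. \tag{10}$$

Since $\nu\ge\log n$, the number $\gamma$ tends to zero faster than any power of $n$. The normalizing constant of $\ell_v$ is within $\gamma$ of one. So, for large $n$,

$$\ell_v\le4,\qquad|E_0(\ell_v\mid X_{-j},Y)-1|\le3\gamma\quad(j\in S). \tag{11}$$

Under $P_0$, we have $V\mid Y\sim N(\sqrt\lambda\,cY,1-\lambda c^2)$. The function $\psi_y-1$ has a bounded primitive, so integration by parts shows that the moments in Lemma A.1 change by $O(1/\Lambda)=o(1)$. The lemma applies. Every line not orthogonal to $B$ meets both labels on sets of positive length and positive density, so $B$ spans the central subspace.

**Exhaustive search.** Return the support of any candidate whose link fits all the observations. The true $v$ is such a candidate. A candidate with a different support uses a coordinate outside $\mathcal T$, which is independent standard normal noise under $P_v$. By (10), it fits one observation with probability at most $(1+\gamma)/2\le2/3$. The error probability is at most $(2p)^k(2/3)^n$. This tends to zero by (2), because $k=o(b^{-2})$.

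**Part (a).** List $S$ in random order as $j_1,\dots,j_k$. Let run $i$ be the run in which all blocks containing $j_i$ are excluded.

Suppose the actual run enters a member of $S$, and consider the first step at which it does. The winning block has fewer than $k$ elements, so it omits some $j_i$. All earlier winning blocks omit $j_i$ too. Run $i$ therefore agrees with the actual run up to and including this step, and it enters a member of $S\setminus\{j_i\}$.

Run $i$ never reads column $j_i$. By (11), its input is within $3n\gamma$ in total variation of its law under $P_0$. Under $P_0$, given $j_i$, the run is independent of the rest of $S$, and it enters at most $km$ predictors. Summing over $i$ bounds the probability in question by $k^3m/(p-2)+3kn\gamma=o(1)$.

**Part (b).** We use the correlation argument of Szörényi (2009). Write $v_j=\sigma_j\mathbf 1\{j\in S\}$ with independent uniform signs. Condition on the signs and on the algorithm's randomness. By (11), if $v$ and $\tilde v$ have different supports,

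$$E_0(\ell_v-1)^2\le3,\qquad|E_0(\ell_v-1)(\ell_{\tilde v}-1)|\le6\gamma.$$

Suppose the expectation of a query differs from its $P_0$ value by more than $\alpha$ for $D$ supports. Sum these differences with the appropriate signs and apply the Cauchy–Schwarz inequality. This gives $D\alpha\le(3D+6\gamma D^2)^{1/2}$, so $D\le6/\alpha^2$ for large $n$.

Answer each query with its $P_0$ expectation whenever that answer is valid. If there are $Q$ queries, the run coincides with the run under $P_0$ for all but $6Q/\alpha^2$ supports. Its output therefore meets $S$ with probability at most

$$\frac{6Q}{\alpha^2\binom{p-1}{k}}+\frac{km}{p-1}=o(1).$$

**Part (c).** We use rejection sampling, as Diakonikolas et al. (2022) did for halfspaces. Choose a uniformly random ordered set $J$ of $p_1$ positions in $\{2,\dots,p\}$. For each CLWE pair $(Z,z)$, set $X_J=Z$, and draw $Y$ and the remaining coordinates from $P_0$. Keep $(\zeta X,Y)$ if

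$$Y\cos\{2\pi(\Lambda cX_1+z)\}>1/2.$$

In both cases the acceptance probability is $1/3+o(1)$. So at least $n$ of the $4n$ observations are kept, with probability tending to one. Run the procedure on the first $n$ of them, and declare the second case if its output meets $J$.

In the first case, acceptance is independent of $(X,Y,J)$. The retained sample comes from $P_0$ and is independent of $J$, so the output meets $J$ with probability at most $mp_1/(p-1)=o(1)$. In the second case, the retained sample comes from $P_v$, where $v$ is uniform and $S\subseteq J$. The output then meets $J$ with probability at least $\pi_n-o(1)$. ∎
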